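\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand\fro[1]{\|#1\|_{\rm F}}
\newcommand\op[1]{\|#1\|}
\newcommand\cube[1]{\|#1\|_{\Box}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\RR{{\mathbb R}}
\def\OO{{\mathbb O}}
\def\calL{{\mathcal L}}
\def\calM{{\mathcal M}}
\def\calP{{\mathcal P}}
\def\bC{{\boldsymbol{\mathcal C}}}
\def\bE{{\boldsymbol{\mathcal E}}}
\def\bF{{\boldsymbol{\mathcal F}}}
\def\bT{{\boldsymbol{\mathcal T}}}
\def\bY{{\boldsymbol{\mathcal Y}}}
\def\tr{\operatorname{tr}}
\def\risk{\mathsf{Risk}}
\def\trim{\mathsf{Trim}}
\def\tO{\widetilde O}
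\def\hat{\widehat}

\title{\Large\bfseries Subspace Information Is Universal for Tensor Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
About $d$ noisy random entries determine a $d\times d\times d$ tensor of bounded rank, but known polynomial-time methods need about $d^{3/2}$. Side information on one mode can narrow this gap, and a natural way to use it is to reduce it first to a subspace. We ask how much this reduction loses, and prove that it loses nothing against estimators of constant degree, provided that one keeps polynomially many subspaces and lets their dimensions grow. The side information may have \emph{any} joint distribution with the first factor. The other two factors are random, and the Tucker core is not block diagonal. For each $D$ we give a polynomial-time procedure that extracts a list of subspaces from draws of the first factor given the side information, and then runs a spectral method on each subspace. At every sample size in the gap, its mean squared error is at most that of the best multilinear estimator of degree $D$, up to a vanishing term. The proof rests on a dimension-free inverse theorem. If two independent copies of a random unit vector have inner product at least $q$ with probability $q^{O(1)}$, then on a part of the distribution of mass $q^{O_\varepsilon(1)}$ their root mean square inner product is at least of order $q^{1+\varepsilon}$.
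\end{abstract}

\section{Introduction}
In low-rank tensor completion one estimates a tensor from noisy observations of a few of its entries. An incoherent $d\times d\times d$ tensor of bounded rank has $O(d)$ parameters. Under uniform sampling, however, the known polynomial-time methods use $\tO(d^{3/2})$ observations \cite{BM,MS,XYZ}, and there is conditional evidence that this is necessary \cite{BM}. The barrier can be avoided by designing the sampling pattern \cite{wedge}. When the pattern cannot be chosen, one may use side information instead.

Several forms of side information have been analyzed. Ibriga and Sun \cite{IS} couple the tensor with a covariate matrix. Yu and Xi \cite{YX} reach $d^{1+\eta}$ samples given one informative weight vector on each mode. Our starting point is the work of Li and Ng \cite{LN}, who propose a general two-stage scheme: extract a subspace along one mode from the side information, and then complete the tensor using only that subspace. If the subspace has the correct dimension and lies within a small constant distance of the true one, they need $\tO(d)$ samples, and the final error has a floor determined by that distance.

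This leaves open whether the scheme is the right one. Side information may be a network, a set of constraints or a generative model, and it need not resemble a subspace. An estimator that combines it nonlinearly with the observations might succeed when no useful subspace can be extracted. Such a separation would say that the first stage is a bottleneck. We prove that there is none within the standard model of constant-degree polynomial estimators.

\subsection{Our Contributions}
Let $U$ be the first factor of the tensor, with columns of norm about $\sqrt d$. We measure a subspace of any dimension $s$, with orthonormal basis $B$, by its \emph{quality}
\begin{equation}\label{eq:quality}
Q(B,U)=\frac{\fro{B^\top U}^2}{d\sqrt s}.
\end{equation}
The true subspace has quality of order $1$. The whole space, which is always available, has quality of order $d^{-1/2}$. One subspace of quality $Q$ permits consistent completion from $d^{1+\eta}/Q$ samples, for any fixed $\eta>0$ (Theorem \ref{thm:complete}).

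Our main result, Theorem \ref{thm:main}, is the converse for arbitrary side information. Whenever a constant-degree estimator succeeds with $n$ samples, the side information alone yields a polynomial-size list of subspaces, one of which has quality above $d/n$. A two-stage method then succeeds with the same $n$ samples. Table \ref{table} places these statements among earlier guarantees.

\begin{table}[htbp]
\centering\small
\begin{tabular}{l||l|l}
\hline
Method & Side information & Sample size\\
\hline\hline
Spectral methods \cite{MS,XYZ} & none & $\tO(d^{3/2})$\\
COSTCO \cite{IS} & coupled matrix & $\tO(d^{3/2})$\\
Yu and Xi \cite{YX} & a weight vector on each mode & $d^{1+\eta}$\\
TCSI \cite{LN} & accurate subspace on one mode & $\tO(d)$, with an error floor\\
\hline
Theorem \ref{thm:complete} & subspace of quality $Q$ on one mode & $d^{1+\eta}/Q$\\
Theorem \ref{thm:main} & arbitrary, on one mode & that of the best degree-$D$ estimator\\
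\hline
\end{tabular}
\caption{Guarantees under uniform sampling at bounded rank. The models differ between rows.}
\label{table}
\end{table}

The main obstacle is geometric. The power of low-degree polynomials is governed by high moments of the overlap $\inp{x}{x'}$ of two independent draws of the unknown vector \cite{KWB}, whereas a subspace sees only second moments. If a high moment has size $q$, an elementary argument finds a line of quality about $q^2$. This converts a sample size $n$ into $n^2/d$, which is useless once $n\ge d^{5/4}$. Theorem \ref{thm:inverse} replaces $q^2$ by $q^{1+\varepsilon}$ for every distribution in every dimension. To our knowledge this inverse theorem is new.

The closest earlier results are of two kinds. First, restricted classes of algorithms have been reduced to simple ones in other settings: sum-of-squares to spectral methods for a class of planted problems \cite{HKPRSS}, and constant-degree estimators to message passing for rank-one matrices with i.i.d.\ priors \cite{MW}. Low-degree estimation thresholds for tensor PCA with i.i.d.\ priors are studied in \cite{FS}. Conditioning on arbitrary side information leaves no independence or symmetry to work with. Second, reweighting a distribution to enlarge its overlaps is a known rounding technique. Barak, Kelner and Steurer \cite{BKS14} apply it to nonnegative vectors, and Barak, Kothari and Steurer \cite{BKS17} obtain a nearly rank-one second moment for general vectors at entropy cost $\tO(\sqrt d)$. We need general vectors and entropy cost $O(\log d)$.

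We also borrow several tools. The contraction of a tensor along a hypercube, and its monotonicity, are known from entanglement theory \cite{GJK}. The step from a subgraph count to a dense part is a form of sifting \cite{KLM}. Our lower bound uses the cumulant method of Schramm and Wein \cite{SW}, and our spectral step is a weighted version of the Gram matrix estimators in \cite{MS,XYZ}.

\subsection{Organization of the Paper}
Section \ref{sec:notation} fixes notation. Section \ref{sec:formulation} describes the model and the procedure, and Section \ref{sec:theory} states the main theorem and its four components. Appendix \ref{app:proofs} contains the proofs, with supporting lemmas in Appendix \ref{app:lemmas}.

\section{Notations and Preliminaries}\label{sec:notation}
We write $\op{\cdot}$ for the Euclidean or operator norm, $\fro{\cdot}$ for the Frobenius norm, and $\|\cdot\|_{S_p}$ for the Schatten $p$-norm. The set of $d\times s$ matrices with orthonormal columns is $\OO_{d,s}$, and $\preceq$ is the positive semidefinite (PSD) order. The matricization $\calM_a(\bT)$ has its rows indexed by mode $a$, and $\times_a$ denotes multiplication by a matrix along that mode. Standard basis vectors and tensors are $e_i$ and $\bE_\omega$. For a square matrix $M$, we obtain $[M]_r$ from $(M+M^\top)/2$ by keeping the positive parts of its $r$ largest eigenvalues and setting the others to zero.

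For a random vector $x$ with independent copy $x'$, the \emph{overlap of order $k$} is
\[
q_k(x)=\big(\EE\inp{x}{x'}^{2k}\big)^{1/(2k)}.
\]
It is nondecreasing in $k$, and $q_1(x)=\fro{\EE xx^\top}$.

In statements about tensor completion, $d$ is sufficiently large. Constants hidden by $O(\cdot)$ and $\lesssim$ may depend on the fixed parameters $\bC,\mu,\zeta,\sigma_0,\sigma_1,D,\eta$ introduced below. They never depend on the distribution of the side information. The notation $\tO(\cdot)$ also hides powers of $\log d$.

\section{Problem Formulation}\label{sec:formulation}
The unknown tensor is $\bT=\bC\times_1U\times_2V\times_3W\in\RR^{d\times d\times d}$, with a fixed core $\bC\in\RR^{r_1\times r_2\times r_3}$. We observe
\[
y_t=[\bT]_{\omega_t}+\epsilon_t,\qquad \omega_t\sim\mathrm{Unif}([d]^3),\qquad t=1,\dots,n,
\]
and evaluate an estimator by $\risk(\hat\bT)=d^{-3}\,\EE\fro{\hat\bT-\bT}^2$.

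\subsection{Incoherence and Indecomposability}
Fix $\mu\ge1$. A factor $U$ is \emph{regular} if its entries have absolute value at most $\mu$ and $\op{U^\top U/d-I}\le d^{-1/4}$. This is the usual incoherence condition, scaled so that the entries of $\bT$ are bounded by a constant $\zeta$.

The core is \emph{indecomposable} if the only triples of orthogonal projections satisfying
\[
\bC\times_1\Pi_1=\bC\times_2\Pi_2=\bC\times_3\Pi_3
\]
are $(0,0,0)$ and $(I,I,I)$. Equivalently, $\bC$ has full Tucker rank and is not block diagonal in any orthonormal bases. Nonzero $1\times1\times1$ cores and generic $r\times r\times r$ cores are examples. The condition lets information about a single direction of $U$ spread to the entire tensor.

\subsection{General Side Information}
Side information is any random element $S$ defined jointly with $U$. We write $\nu_S$ for the conditional law of $U$ given $S$. Our procedure accesses $S$ only through independent draws from $\nu_S$.

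The benchmark is the class $\calP_D$ of estimators whose entries are multilinear polynomials of degree at most $D$ in $y_1,\dots,y_n$. Their coefficients may be arbitrary measurable functions of $S$ and of all the positions $\omega_1,\dots,\omega_n$, with no limit on computation. When the observations take values in $\{\pm1\}$, as in noisy 3-XOR, every polynomial of degree at most $D$ is of this form.

Given a level $\tau>0$, we say that a list $\calL$ of orthonormal bases \emph{covers} $U$ if $Q(B,U)\ge\tau$ for some $B\in\calL$. For $U\sim\nu_S$ with columns $u_a$, define the residual vectors
\[
x_a(\calL)=\frac{u_a}{\mu\sqrt d}\cdot\mathbf 1\{\calL\text{ does not cover }U\},\qquad a\in[r_1].
\]
They lie in the unit ball, and each can be sampled with one draw from $\nu_S$.

\subsection{Algorithm}
The first stage is Algorithm \ref{alg:extract}. It reweights the uncovered part of $\nu_S$ toward a few random anchors and records the leading eigenspaces of the resulting second moment. It uses no entries of the tensor.

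\begin{algorithm}[H]
\caption{Subspace extraction}\label{alg:extract}
\begin{algorithmic}
\STATE \textbf{Input:} a sampler for $\nu_S$, a level $\tau$, an integer $J$. Set $N=d^{2J+3}$ and $\calL=\emptyset$.
\FOR{$N$ rounds}
\STATE $\calL_0=\calL$
\FOR{$a\in[r_1]$ and $\ell\in\{0,\dots,J\}$}
\STATE Draw independent copies $z_1,\dots,z_\ell,x^{(1)},\dots,x^{(N)}$ of $x_a(\calL_0)$
\STATE $\hat M=\frac1N\sum_{t=1}^N\big(\prod_{i=1}^\ell\inp{x^{(t)}}{z_i}^2\big)\,x^{(t)}x^{(t)\top}$
\STATE For each $s\in[d]$, append the matrix of the $s$ leading eigenvectors of $\hat M$ to $\calL$
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} $\calL$
\end{algorithmic}
\end{algorithm}

For the second stage, let $\bar r=r_1+r_2+r_3$ and split the observations into batches of size $m=\lfloor n/(12\bar r+4)\rfloor$. Each batch gives an unbiased estimate $\bY=(d^{3/2}/m)\sum_ty_t\bE_{\omega_t}$ of $\bar\bT=d^{-3/2}\bT$. For distinct modes $a,b$, define
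\[
\Phi_{ab}(K)=\calM_b(\bar\bT\times_aK)\,\calM_b(\bar\bT)^\top,\qquad
\hat\Phi_{ab}(K)=\calM_b\big(\bY\times_a\trim(K)\big)\,\calM_b(\bY')^\top .
\]
Here $\bY,\bY'$ come from two fresh batches at each evaluation. For a PSD matrix $K$ of rank $s$, the operation $\trim(K)$ sets row and column $i$ to zero whenever $K_{ii}>\op{K}\,m\sqrt s/d^2$.

\begin{algorithm}[H]
\caption{Completion from one subspace}\label{alg:complete}
\begin{algorithmic}
\STATE \textbf{Input:} $B\in\OO_{d,s}$
\STATE $K_2=[\hat\Phi_{12}(BB^\top)]_{r_2}$, rescaled to unit trace if nonzero; $K_1=K_3=0$
\FOR{$\bar r$ rounds}
\STATE $K_b\leftarrow\big[K_b+\sum_{a\ne b}\hat\Phi_{ab}(K_a)\big]_{r_b}$, simultaneously for $b=1,2,3$
\ENDFOR
\STATE Let $P_b$ be the projection onto the range of $K_b$, and form $\bY$ from a fresh batch
\STATE \textbf{Output:} $\hat\bT_B=d^{3/2}\,\bY\times_1P_1\times_2P_2\times_3P_3$, with entries clipped to $[-\zeta,\zeta]$
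\end{algorithmic}
\end{algorithm}

We run Algorithm \ref{alg:complete} for every $B\in\calL$, reusing the same $12\bar r+3$ batches. The final estimator $\hat\bT$ is the element of $\{0\}\cup\{\hat\bT_B:B\in\calL\}$ with the smallest squared error on the remaining batch. The procedure uses the ranks and the bounds $\mu,\zeta$, but not the core.

\section{Theoretical Guarantees}\label{sec:theory}
We make two assumptions. Neither restricts the dependence between $S$ and $U$.

\begin{assumption}\label{as:noise}
Given $(S,U,V,W)$, the pairs $(\omega_t,y_t)$ are i.i.d.\ and $\omega_t$ is uniform. The conditional law of $\epsilon_t$ depends only on $[\bT]_{\omega_t}$. It has mean zero, subgaussian norm at most $\sigma_1$, and variance at least $\sigma_0^2>0$.
\end{assumption}

\begin{assumption}\label{as:signal}
The core is indecomposable and $U$ is almost surely regular. The objects $V$, $W$ and $(S,U)$ are independent. Each of $V,W$ has i.i.d.\ rows with mean zero, identity covariance, and entries of absolute value at most $\mu$.
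\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:noise} and \ref{as:signal} hold, fix an integer $D\ge1$, and let $d\le n\le d^2$. Run the procedure with $\tau=d^{1+1/(4D)}/n$ and with the integer $J=J(D,1/(8D))$ of Theorem \ref{thm:inverse}. Let $p$ be the probability that the extracted list does not cover $U$. Then
\begin{align}
\risk(\hat\bT)&\le p\,\fro{\bC}^2+\tO(d^{-1/(4D)}),\label{eq:upper}\\
\inf_{\bF\in\calP_D}\risk(\bF)&\ge p\,\fro{\bC}^2-O(d^{-1/4}).\label{eq:lower}
\end{align}
Consequently, uniformly over all joint distributions of $(S,U)$,
\[
\risk(\hat\bT)\le\inf_{\bF\in\calP_D}\risk(\bF)+\tO(d^{-1/(4D)}).
\]
The list size, the number of draws from $\nu_S$ and the running time are $d^{O(J)}$.
\end{theorem}

The range of $n$ contains the whole statistical-to-computational gap. We discuss the statement before turning to its components.

\medskip
\noindent\textbf{\emph{The sample exponent.}}
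For a sequence of models, let $\theta^*$ be the infimum of those $\theta\ge0$ for which some polynomial-size list, generated from $S$ alone, covers $U$ at level $d^{-\theta}$ with probability tending to one. The whole space shows that $\theta^*\le1/2$. Take $n=d^{1+\theta}$ with $0\le\theta\le1$. If $\theta<\theta^*$, then $p\not\to0$, so by \eqref{eq:lower} no estimator of constant degree is consistent. If $\theta>\theta^*$, the second stage applied to a suitable list is consistent, by the proof of \eqref{eq:upper}. Thus the threshold is $d^{1+\theta^*}$.

\medskip
\noindent\textbf{\emph{Which subspaces are needed.}}
Two rank-one examples, with $U=u\in\{\pm1\}^d$, show why the first stage must allow weak subspaces, large subspaces and lists.

\smallskip
\noindent\textit{Example 1: A noisy copy.}
Let $u$ be uniform, and let $S$ be obtained by flipping its signs independently so that $\EE S_iu_i=\rho$. For $\rho\gg d^{-1/2}$, the line spanned by $S$ has quality about $\rho^2$. Given $S$, Khintchine's inequality shows that $q_D(u/\sqrt d)\lesssim\rho^2+d^{-1/2}$. By Theorems \ref{thm:complete} and \ref{thm:lower} below, the threshold is $\min\{d/\rho^2,d^{3/2}\}$ up to a factor $d^{o(1)}$. A line nearly orthogonal to $u$ therefore helps, as long as $\rho$ is polynomially larger than $d^{-1/4}$.

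\smallskip
\noindent\textit{Example 2: Groups with a hidden sign pattern.}
Let $u$ be the entrywise product of two independent vectors $g$ and $h$. The vector $g$ is constant on each of $s$ known groups of equal size, with independent uniform signs. The vector $h$ is a uniformly random row of a known Hadamard matrix. Then $\EE uu^\top=I$, so every single subspace has expected quality at most $d^{-1/2}$. By Hoeffding's inequality, a polynomial-size list of subspaces of bounded dimension has best quality $O(s^{-1}\log d)$ with high probability. Yet a list of $d$ subspaces of dimension $s$, one for each $h$, has best quality $s^{-1/2}$, and $d^{1+\eta}\sqrt s$ samples suffice.

\medskip
\noindent\textbf{\emph{Scope.}}
The comparison is with multilinear estimators of any fixed degree. It is not a lower bound against all polynomial-time algorithms. The list exists for every form of side information, but computing it requires a sampler for $\nu_S$. Our bound on $J$ is of tower type, so the result is structural and we do not propose Algorithm \ref{alg:extract} for practical use. We do not know whether $J(k,\varepsilon)$ can be made polynomial in $k$.

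\subsection{An Inverse Theorem for Overlaps}
The central step says that a large overlap of any fixed order is explained by a large second moment on a polynomially large part of the distribution.

\begin{theorem}\label{thm:inverse}
For every integer $k\ge1$ and every $\varepsilon\in(0,1]$ there is an integer $J=J(k,\varepsilon)$ with the following property. Let $x$ be a random vector in the unit ball of a Euclidean space of any finite dimension, with $q=q_k(x)>0$. Then there is $\ell\in\{0,\dots,J\}$ such that, with probability at least $q^J/8$ over independent copies $z_1,\dots,z_\ell$ of $x$, the weight $w(x)=\prod_{i=1}^\ell\inp{x}{z_i}^2$ satisfies
\[
\fro{\EE_x\,w(x)xx^\top}\ \ge\ \max\Big\{\tfrac12\,q^{1+\varepsilon}\,\EE_xw(x),\ \tfrac14\,q^J\Big\}.
\]
\end{theorem}

Since $0\le w\le1$, we can read $w(x)$ as the probability of retaining $x$. The retained part has mass at least $q^J/4$, and two independent draws from it have root mean square inner product at least $q^{1+\varepsilon}/2$.

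\subsection{Subspace Extraction}
Applying the inverse theorem repeatedly, we cover the distribution until what remains has small overlap.

\begin{theorem}\label{thm:extract}
Take $D,n,\tau,J$ as in Theorem \ref{thm:main}, and let $\nu_S$ be any distribution on regular factors. With probability at least $1-1/d$, the output of Algorithm \ref{alg:extract} satisfies
\[
q_D\big(x_a(\calL)\big)\le d^{1+1/(2D)}/n\qquad\text{for all }a\in[r_1].
\]
\end{theorem}

\subsection{Completion from One Subspace}
The covered part is handled by the following guarantee, in which all three factors are deterministic. In particular, side information that helps a constant-degree estimator on random $V,W$ also helps on every regular $V,W$.

\begin{theorem}\label{thm:complete}
Let Assumption \ref{as:noise} hold, let $\bC$ be indecomposable, and let $U,V,W$ be fixed and regular. Fix $\eta>0$, and let $B\in\OO_{d,s}$ for any $s\in[d]$. If $d^{1+\eta}/Q(B,U)\le n\le d^2$, then with probability $1-\tO(1/d)$,
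\[
d^{-3}\fro{\hat\bT_B-\bT}^2=\tO(d^{-\eta}).
\]
\end{theorem}

\subsection{Lower Bound under Small Overlap}
On the uncovered part, polynomials do essentially no better than the zero estimator.

\begin{theorem}\label{thm:lower}
Let Assumptions \ref{as:noise} and \ref{as:signal} hold with $S$ constant, and put $q=\max_aq_D\big(u_a/(\mu\sqrt d)\big)$. Then
\[
\inf_{\bF\in\calP_D}\risk(\bF)\ge d^{-3}\,\EE\fro{\bT}^2-O\big(d^{-1}\max\{1,nq/d\}^D\big).
\]
\end{theorem}

\appendix
\section*{Appendices}

\section{Proofs}\label{app:proofs}
Lemmas \ref{lem:mono}--\ref{lem:bernstein} are stated in Appendix \ref{app:lemmas}.

\subsection{Proof of Theorem \ref{thm:inverse}}
Let $x$ lie in the unit ball of $\RR^d$. For $j\ge1$ and $\beta\in[0,1/2]$, put
\[
\Sigma_j=\EE(xx^\top)^{\otimes j},\qquad a_j(\beta)=\|\Sigma_j\|_{S_{1/(1-\beta)}}^{1/j},\qquad q_j=q_j(x).
\]
Since $\fro{\Sigma_j}^2=\EE\inp{x}{x'}^{2j}$ and $\tr\Sigma_j\le1$,
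\begin{equation}\label{eq:order}
q_j=a_j(1/2)\le a_j(\beta)\le a_j(0)\le1 .
\end{equation}
Place independent copies $x_v$ of $x$ at the vertices of the cube $\{0,1\}^j$, which has $j2^{j-1}$ edges, and define
\[
\xi_j=\Big(\EE\prod_{\text{edges }vv'}\inp{x_v}{x_{v'}}^2\Big)^{1/(j2^j)}.
\]
The overlap $q_j$ involves a high power of one inner product. In $\xi_j$, no inner product appears with a power above two. The following inequality connects them.

\begin{proposition}\label{prop:cube}
For $j\ge1$ and $\beta\in[0,1/2]$, let $j^+=j2^j$ and $\beta'=1/(3-2\beta)$. Then
\[
a_j(\beta')^{3-2\beta}\le a_{j^+}(\beta)\cdot q_{j^+}\cdot\xi_j^{1-2\beta}.
\]
\end{proposition}

\begin{proof}
We may assume that $x$ is not almost surely zero. For a tensor $\psi$ with $p$ modes, put a copy of $\psi$ at each vertex of $\{0,1\}^p$. Along each edge in direction $i$, contract the $i$-th modes of the two copies at its ends. Call the resulting number $\Box(\psi)$. It equals $\fro\psi^2$ if $p=1$, and it is nonnegative in general by Lemma \ref{lem:cube}. Set
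\[
\cube\psi=\Box(\psi)^{1/2^p},\qquad \mathsf N(\psi)=\fro\psi^{2\beta}\,\cube\psi^{1-2\beta},\qquad a=a_{j^+}(\beta),\qquad L=1+j^+\log_2d .
\]
If every mode of $\psi$ is a tensor power of $\RR^d$, we write $\psi(x)$ for the inner product of $\psi$ with the corresponding tensor power of $x$.

\smallskip
\noindent\textit{Step 1: Repeated doubling.}
For $0\le i\le j$, say that $\psi$ has \emph{type $i$} if it has $j-i$ modes equal to $(\RR^d)^{\otimes2^i}$, followed by one mode equal to $(\RR^d)^{\otimes j2^i}$. We claim that every $\psi$ of type $i$ satisfies
\begin{equation}\label{eq:claim}
\EE|\psi(x)|\le c_i\,\mathsf N(\psi),\qquad\text{where }\ c_j=q_{j^+}^{\,j^+/2},\quad c_i=L\,(a^{2^i}c_{i+1})^{1/2}.
\end{equation}
We use downward induction. A tensor of type $j$ is a vector, so $\mathsf N(\psi)=\fro\psi$. The claim follows from $\EE\psi(x)^2\le\op{\Sigma_{j^+}}\fro\psi^2\le q_{j^+}^{\,j^+}\fro\psi^2$.

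Now let $\psi$ have type $i<j$, and put $M=\calM_1(\psi)$. Then $\psi(x)=y^\top Mz$, where $y=x^{\otimes2^i}$ and $z$ is the tensor power of $x$ for the other modes. Order a complete set of left singular vectors of $M$ by decreasing singular value. For $R=1,2,4,\dots$, let $P_R$ project onto those with indices in $[R,2R)$. At most $L$ of these projections are nonzero, and they sum to the identity. Hence for some $R$, by Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\big(\EE|\psi(x)|\big)^2\le L^2\big(\EE|y^\top P_RMz|\big)^2\le L^2\cdot\EE\,y^\top P_Ry\cdot\EE\,z^\top M^\top P_RMz .
\end{equation}
The projection $P_R$ has rank at most $R$, so H\"older's inequality and Lemma \ref{lem:mono} give
\[
\EE\,y^\top P_Ry=\tr(P_R\Sigma_{2^i})\le R^\beta a_{2^i}(\beta)^{2^i}\le R^\beta a^{2^i}.
\]
Regard $\psi'=M^\top P_RM$ as a tensor of type $i+1$ by merging the two copies of each remaining mode. The last factor in \eqref{eq:cs} is then $\EE|\psi'(x)|$. Each singular value selected by $P_R$ has square at most $\fro\psi^2/R$, so $\fro{\psi'}\le R^{-1/2}\fro\psi^2$. Lemma \ref{lem:cube}(b) gives $\cube{\psi'}\le\cube\psi^2$. Therefore
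\[
\mathsf N(\psi')\le R^{-\beta}\,\mathsf N(\psi)^2 .
\]
Apply the induction hypothesis to $\psi'$ in \eqref{eq:cs}. The powers of $R$ cancel, and we get $(\EE|\psi(x)|)^2\le L^2a^{2^i}c_{i+1}\mathsf N(\psi)^2$. This proves \eqref{eq:claim}. Unrolling the recursion gives $c_0\le L^2(a\,q_{j^+})^{j/2}$.

\smallskip
\noindent\textit{Step 2: Spectral projections.}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma_j$. Fix any $R$ with $\lambda_R>0$, and let $\Pi$ project onto the $R$ leading eigenvectors. Regard $\Pi$ as a tensor $\psi$ of type $0$, by splitting its row index into $j$ modes and keeping its column index as the last mode. Then
\[
\EE\psi(x)=\tr(\Pi\Sigma_j)\ge R\lambda_R,\qquad\fro\psi=R^{1/2}.
\]
Moreover $\calM_{j+1}(\psi)^\top\calM_{j+1}(\psi)=\Pi\preceq\Sigma_j/\lambda_R$. With $\varphi$ as in Lemma \ref{lem:cube}(a), it follows that
\[
\Box(\psi)\le\lambda_R^{-2^j}\inp{\varphi}{\Sigma_j^{\otimes2^j}\varphi}
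=\lambda_R^{-2^j}\,\EE\Big\langle\varphi,\bigotimes_{v\in\{0,1\}^j}x_v^{\otimes j}\Big\rangle^2
=\lambda_R^{-2^j}\xi_j^{j2^j}.
\]
So $\cube\psi\le(\xi_j^j/\lambda_R)^{1/2}$. Substituting into \eqref{eq:claim} with $i=0$ and squaring, we obtain
\[
\big(R^{1-\beta'}\lambda_R\big)^{3-2\beta}=R^{2-2\beta}\lambda_R^{3-2\beta}\le L^4\big(a\,q_{j^+}\,\xi_j^{1-2\beta}\big)^j .
\]
Since $\sum_{R\le d^j}1/R\le L$, we have $\|\Sigma_j\|_{S_{1/(1-\beta')}}\le L\max_RR^{1-\beta'}\lambda_R$. Consequently
\begin{equation}\label{eq:withlog}
a_j(\beta')^{3-2\beta}\le L^{7}\,a_{j^+}(\beta)\,q_{j^+}\,\xi_j^{1-2\beta}.
\end{equation}

\smallskip
\noindent\textit{Step 3: Removing the dimension.}
Apply \eqref{eq:withlog} to the tensor product of $t$ independent copies of $x$. Up to a permutation of coordinates, each $\Sigma_i$ becomes $\Sigma_i^{\otimes t}$. Thus each of $a_j(\beta')$, $a_{j^+}(\beta)$, $q_{j^+}$ and $\xi_j$ is raised to the power $t$, while $L$ becomes at most $tL$. Take $t$-th roots and let $t\to\infty$.
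\end{proof}

\noindent\textit{Iterating the inequality.}
Let $\beta_0=0$ and $\beta_{i+1}=1/(3-2\beta_i)$. The numbers $t_i=1/(1-2\beta_i)$ satisfy $t_{i+1}=(3-2\beta_i)t_i=2t_i+1$, so $t_i=2^{i+1}-1$. Raising Proposition \ref{prop:cube} to the power $t_i$ gives
\begin{equation}\label{eq:step}
a_j(\beta_{i+1})^{t_{i+1}}\le a_{j^+}(\beta_i)^{t_i}\;q_{j^+}^{t_i}\;\xi_j .
\end{equation}
In this subsection only, let $m=\lceil2/\varepsilon\rceil$. Define $j_0=k$ and $j_{h+1}=j_h^+$, and put $\xi=\max_{h<mt_m}\xi_{j_h}$.

All the numbers $q_{j_h}$ lie in $[q,1]$. Hence there is an $h\in\{0,m,\dots,(t_m-1)m\}$ with
\begin{equation}\label{eq:stable}
q_{j_{h+m}}\le q^{-1/t_m}\,q_{j_h}.
\end{equation}
Apply \eqref{eq:step} successively with $(j,i)=(j_h,m-1),(j_{h+1},m-2),\dots,(j_{h+m-1},0)$. Using \eqref{eq:order}, the monotonicity of $q_j$, and $t_0+\dots+t_{m-1}=t_m-m-1$, we get
\[
q_{j_h}^{t_m}\le a_{j_h}(\beta_m)^{t_m}\le q_{j_{h+m}}^{t_m-m-1}\,\xi^m .
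\]
By \eqref{eq:stable}, this implies $\xi^m\ge q\cdot q_{j_h}^{m+1}\ge q^{m+2}$. So, writing $j_*=j_{mt_m}$, there is a $j\le j_*$ with
\[
\xi_j\ge\theta:=q^{1+\varepsilon}.
\]
We take $J=2j_*2^{j_*}$, which depends only on $k$ and $\varepsilon$.

\smallskip
\noindent\textit{Sifting.}
Order the $E=j2^{j-1}$ edges of $\{0,1\}^j$. Let $A_i$ be the expectation of $\prod\inp{x_v}{x_{v'}}^2$ over the first $i$ edges, so that $A_0=1$ and $A_E\ge\theta^{2E}$. Choose the smallest $i\ge1$ with $A_i\ge\theta^{2i}$. Then $A_{i-1}\le\theta^{2(i-1)}$, and
\[
A_i-\tfrac12\theta^2A_{i-1}\ge\tfrac12\theta^{2E}\ge\tfrac12q^J .
\]
Let $vv'$ be the $i$-th edge, and condition on the collection $z$ of vectors at all other vertices. No earlier edge joins $v$ to $v'$. The product over the earlier edges therefore factors as $g(z)\,w(x_v)\,w'(x_{v'})$ with $0\le g\le1$. Each of $w,w'$ is a weight of the form in the theorem, with a fixed number, at most $j$, of independent anchors. Put $M=\EE_xw(x)xx^\top$ and $M'=\EE_xw'(x)xx^\top$. The last display becomes
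\[
\EE_z\,g(z)\Big[\inp{M}{M'}-\tfrac12\theta^2\,\EE_xw\;\EE_xw'\Big]\ge\tfrac12q^J .
\]
The bracket is at most $1$, so it is at least $q^J/4$ with probability at least $q^J/4$. On that event,
\[
\fro M\,\fro{M'}\ge\tfrac12\theta^2\,\EE_xw\;\EE_xw'+\tfrac14q^J .
\]
Both norms are at most $1$, so both are at least $q^J/4$. In addition, $\fro M\ge\frac12\theta\,\EE_xw$ or $\fro{M'}\ge\frac12\theta\,\EE_xw'$. Hence one of the two weights satisfies the conclusion with probability at least $q^J/8$. \qed

\subsection{Proof of Theorem \ref{thm:extract}}
Call a list \emph{unfinished} if it violates the conclusion. Consider a round that starts with an unfinished list $\calL_0$. Choose $a$ such that $x=x_a(\calL_0)$ has $q=q_D(x)>d^{1+1/(2D)}/n$. Then $q\ge1/d$ and $q^{1+1/(8D)}\ge\tau d^{1/(8D)}$.

Take $\ell$ from Theorem \ref{thm:inverse}. With probability at least $d^{-J}/8$, the anchors drawn for $(a,\ell)$ satisfy its conclusion. Fix such anchors. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M=\EE w(x)xx^\top$, and put
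\[
\Lambda=\max_{s\in[d]}\ s^{-1/2}(\lambda_1+\dots+\lambda_s).
\]
Since $\lambda_s\le\Lambda/\sqrt s$, we have $\fro M^2\le\Lambda^2(1+\log d)$. For large $d$, Theorem \ref{thm:inverse} therefore gives
\[
\Lambda/4\ge\max\{\tau\,\EE w,\ d^{-J-1}\}.
\]
As $\EE\fro{\hat M-M}^2\le1/N$, we have $\fro{\hat M-M}\le\Lambda/4$ with probability at least $1/2$. In that case $s^{-1/2}|\tr B^\top(\hat M-M)B|\le\Lambda/4$ for every $s$ and every $B\in\OO_{d,s}$.

Let $s$ attain the maximum defining $\Lambda$, and let $B$ hold the $s$ leading eigenvectors of $\hat M$. The function $f(x)=\op{B^\top x}^2/\sqrt s$ takes values in $[0,1]$, and
\[
\Lambda/2\le s^{-1/2}\tr B^\top MB=\EE\,w(x)f(x)\le\tau\,\EE w+\PP\big(f(x)\ge\tau\big).
\]
Thus $\PP(f(x)\ge\tau)\ge d^{-J-1}$. If $f(x)\ge\tau$, then $x\ne0$, so $\calL_0$ does not cover the underlying $U$. On the other hand, $Q(B,U)\ge\mu^2f(x)\ge\tau$, so the new list does. The round therefore increases the covered mass by at least $d^{-2J-1}/16$ in expectation.

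Enlarging the list can only decrease $q_D(x_a(\calL))$. If the final list is unfinished, then every round started with an unfinished list. The covered mass never exceeds $1$, so this has probability at most $16d^{2J+1}/N\le1/d$. \qed

\subsection{Proof of Theorem \ref{thm:complete}}
\noindent\textit{Bounded noise.}
Set $\epsilon_t$ to zero when $|\epsilon_t|>\log d$. This happens with probability $O(d^{-20})$ and shifts the conditional mean by $O(d^{-20})$. Restore mean zero by replacing the noise with $1$ or $-1$ with probability $O(d^{-20})$. The modified observations agree with the original ones with probability $1-O(d^{-18})$. We may therefore assume that the noise is centered and that $|y_t|\lesssim\log d$.

\smallskip
\noindent\textit{Initialization.}
Let $U_0=U(U^\top U)^{-1/2}$, and define $V_0,W_0$ in the same way. By regularity,
\[
\bar\bT=\bC_d\times_1U_0\times_2V_0\times_3W_0,\qquad\fro{\bC_d-\bC}=O(d^{-1/4}).
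\]
The matrix $K^*=\Phi_{12}(BB^\top)$ is PSD, and its range lies in that of $V_0$. Put $\rho^2=\tr K^*$ and $\delta=d\sqrt s/m$. Since $\calM_1(\bC)$ has full row rank,
\[
1\gtrsim\rho^2=\fro{\bC_d\times_1B^\top U_0}^2\gtrsim Q(B,U)\sqrt s\gtrsim d^{\eta}\delta .
\]
In particular $1/d\le\delta\lesssim d^{-\eta}$ and $m\gtrsim d^{1+\eta}$. Lemma \ref{lem:step} gives $\op{\hat\Phi_{12}(BB^\top)-K^*}=\tO(\rho^2d^{-\eta/2})$.

If $A$ is PSD of rank at most $r$, then Weyl's inequality shows that
\begin{equation}\label{eq:weyl}
\op{[M]_r-A}\le2\op{M-A}.
\end{equation}
Both $[\hat\Phi_{12}(BB^\top)]_{r_2}$ and $K^*$ have bounded rank, so their traces also agree to relative error $\tO(d^{-\eta/2})$. The initial triple is thus within $\tO(d^{-\eta/2})$ of $(0,K^*/\rho^2,0)$.

\smallskip
\noindent\textit{Propagation.}
Define a linear map on triples of matrices by
\begin{equation}\label{eq:Psi}
\Psi(K_1,K_2,K_3)_b=K_b+\sum_{a\ne b}\Phi_{ab}(K_a).
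\end{equation}
It has bounded norm, because $\op{\Phi_{ab}(K)}\le\fro{\bar\bT}^2\op K$. The iterates of $(0,K^*/\rho^2,0)$ under $\Psi$ are PSD, with ranges inside those of $U_0,V_0,W_0$. In each round of the algorithm, $K_a$ has bounded rank and is independent of the fresh batches. Lemma \ref{lem:step} and homogeneity give $\op{\hat\Phi_{ab}(K_a)-\Phi_{ab}(K_a)}=\tO(d^{-\eta/2})\op{K_a}$. By \eqref{eq:weyl} and induction over the $\bar r$ rounds, the final triple is within $\tO(d^{-\eta/2})$ of $\Psi^{\bar r}(0,K^*/\rho^2,0)$.

In the bases $U_0,V_0,W_0$, the map $\Psi$ is given by \eqref{eq:Psi} with $\bC_d$ in place of $\bar\bT$. By Lemma \ref{lem:positive}, component $b$ of $\Psi^{\bar r}(0,K^*/\rho^2,0)$ has rank $r_b$, and its nonzero eigenvalues are bounded below by a constant. The Davis--Kahan theorem now shows that $P_1,P_2,P_3$ are within $\tO(d^{-\eta/2})$ of $U_0U_0^\top,V_0V_0^\top,W_0W_0^\top$. Hence
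\[
\fro{\bar\bT\times_1P_1\times_2P_2\times_3P_3-\bar\bT}^2=\tO(d^{-\eta}).
\]

\noindent\textit{Projection.}
The inner product of $\bY$ with any fixed tensor of unit Frobenius norm has variance $\tO(1/m)$. Given the projections, $(\bY-\bar\bT)\times_1P_1\times_2P_2\times_3P_3$ therefore has expected squared norm $\tO(r_1r_2r_3/m)=\tO(d^{-1-\eta})$. By Markov's inequality, this squared norm is at most $d^{-\eta}$ with probability $1-\tO(1/d)$. Clipping does not increase the error. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Let $\bT'$ be an independent copy of $\bT$. Put $\Gamma=d^{-3}\inp{\bT}{\bT'}$ and $\gamma=(\EE\Gamma^{2D})^{1/(2D)}$. In terms of the columns of the factors, $\Gamma$ is a fixed linear combination of the products
\[
\frac{\inp{u_a}{u'_{a'}}}{d}\cdot\frac{\inp{v_b}{v'_{b'}}}{d}\cdot\frac{\inp{w_c}{w'_{c'}}}{d}.
\]
The three factors are independent. The last two are averages of $d$ independent, bounded, centered variables, so their $L^{2D}$ norms are $O(d^{-1/2})$. For the first, Cauchy--Schwarz gives
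\[
\EE\inp{u_a}{u'_{a'}}^{2D}=\inp{\EE u_a^{\otimes2D}}{\EE u_{a'}^{\otimes2D}}\le(\mu^2dq)^{2D}.
\]
Hence $\gamma\lesssim q/d\le1/d$.

Let $\omega_0$ be an independent uniform position, so that $\risk(\bF)=\EE([\bF]_{\omega_0}-[\bT]_{\omega_0})^2$. Condition on $\omega_0,\dots,\omega_n$, apply Lemma \ref{lem:cumulant}, and average over the positions. This gives
\[
\risk(\bF)\ge d^{-3}\EE\fro\bT^2-\sum_{i=0}^D\binom ni\sigma_0^{-2i}\;\EE_\omega\,\kappa\big([\bT]_{\omega_0},\dots,[\bT]_{\omega_i}\big)^2,
\]
where $\kappa$ is the joint cumulant with respect to $\bT$.

The cumulant is a linear combination, over partitions of $\{0,\dots,i\}$, of products of the moments $m_I=\EE_{\bT}\prod_{t\in I}[\bT]_{\omega_t}$ of the blocks $I$. Its coefficients depend only on the partition. Distinct blocks involve independent positions. Since $|I|\le D+1\le2D$,
\[
\EE_\omega m_I^2=\EE\,\Gamma^{|I|}\le\gamma^{|I|}.
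\]
So $\EE_\omega\kappa^2\lesssim\gamma^{i+1}$. The sum above is $O\big(\gamma\sum_{i\le D}(n\gamma)^i\big)=O\big(d^{-1}\max\{1,nq/d\}^D\big)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Given $S$, the list is independent of the factors and of the observations. For every regular $U$, the identities $\EE V^\top V=dI$ and $\EE W^\top W=dI$ give
\begin{equation}\label{eq:energy}
d^{-3}\,\EE_{V,W}\fro\bT^2=d^{-1}\fro{\bC\times_1U}^2=\fro\bC^2+O(d^{-1/4}).
\end{equation}

\noindent\textit{Upper bound.}
All candidates have bounded entries, so an event of probability $\tO(1/d)$ contributes $\tO(1/d)$ to the risk. By Hoeffding's inequality, we may assume that $V,W$ are regular. As in the proof of Theorem \ref{thm:complete}, we may also assume that $|y_t|\lesssim\log d$.

Condition on $\calL,U,V,W$. If $\calL$ covers $U$, then Theorem \ref{thm:complete} with $\eta=1/(4D)$ provides a candidate with normalized squared error $\tO(d^{-1/(4D)})$. Otherwise the candidate $0$ has error $d^{-3}\fro\bT^2$.

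The expected validation loss of a candidate equals its normalized squared error plus a constant common to all candidates. There are $d^{O(J)}$ candidates. By Hoeffding's inequality and a union bound, the selected one has error within $\tO(m^{-1/2})=\tO(d^{-1/2})$ of the best, with probability at least $1-1/d$. Taking expectations and using \eqref{eq:energy} proves \eqref{eq:upper}.

\smallskip
\noindent\textit{Lower bound.}
Fix $\bF\in\calP_D$. Condition on $(S,\calL)$, and let $\pi$ be the mass under $\nu_S$ of the uncovered factors. Suppose that $\pi>0$ and that $\calL$ satisfies the conclusion of Theorem \ref{thm:extract}. Condition further on $U$ being uncovered. This changes only the law of $U$, so Theorem \ref{thm:lower} applies, with
\[
q=\pi^{-1/D}\max_aq_D\big(x_a(\calL)\big),\qquad\max\{1,nq/d\}^D\le\pi^{-1}d^{1/2}.
\]
Discarding the loss on covered factors and using \eqref{eq:energy}, we find that the risk of $\bF$ given $(S,\calL)$ is at least
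\[
\pi\Big(\fro\bC^2-O(d^{-1/4})-O(\pi^{-1}d^{-1/2})\Big)\ge\pi\fro\bC^2-O(d^{-1/4}).
\]
The final bound is trivial if $\pi=0$. The lists that fail Theorem \ref{thm:extract} have probability at most $1/d$. Since $\EE\pi=p$, averaging proves \eqref{eq:lower}. The complexity bounds are immediate from the two algorithms. \qed

\section{Technical Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:mono}
For positive integers $j,t$ and $\beta\in[0,1/2]$, we have $a_j(\beta)\le a_{tj}(\beta)$.
\end{lemma}
\begin{proof}
By duality there is a PSD matrix $A$ with $\|A\|_{S_{1/\beta}}=1$ and $\tr(A\Sigma_j)=a_j(\beta)^j$. For $\beta=0$ the norm is the operator norm. The matrix $A^{\otimes t}$ also has norm one. By H\"older's and Jensen's inequalities,
\[
a_{tj}(\beta)^{tj}\ge\tr(A^{\otimes t}\Sigma_{tj})=\EE\inp{x^{\otimes j}}{Ax^{\otimes j}}^t\ge a_j(\beta)^{tj}.\qedhere
\]
\end{proof}

The next lemma is a form of reflection positivity; compare \cite{GJK}.

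\begin{lemma}\label{lem:cube}
Let $\psi\in H_1\otimes\dots\otimes H_p$, where $p\ge2$ and the $H_i$ are Euclidean spaces. Put $\Omega_i=\calM_i(\psi)^\top\calM_i(\psi)$.
\begin{enumerate}
\item[(a)] Fix $i$, and attach the space $\bigotimes_{l\ne i}H_l$ to each vertex of the cube with directions $l\ne i$. For an edge in direction $l$, take the vector $\sum_ce_c\otimes e_c$ in the two copies of $H_l$ at its ends. Let $\varphi$ be the tensor product of these vectors over all edges. Then
\[
\Box(\psi)=\inp{\varphi}{\Omega_i^{\otimes2^{p-1}}\varphi}.
\]
This quantity is nonnegative, and it does not decrease if $\Omega_i$ is replaced by any $\Omega\succeq\Omega_i$.
\item[(b)] Let $P$ be an orthogonal projection on $H_1$. Regard $\psi'=\calM_1(\psi)^\top P\calM_1(\psi)$ as a tensor with the $p-1$ modes $H_l\otimes H_l$, $l\ge2$. Then $\cube{\psi'}\le\cube\psi^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
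Contract the edges in direction $i$ first. This leaves a copy of $\Omega_i$ at each vertex of a $(p-1)$-dimensional cube. Its row indices come from one face of the original cube, and its column indices from the opposite face. The edges within each face contract the corresponding indices with $\varphi$, which proves the formula. The rest of (a) holds because $0\preceq A\preceq B$ implies $0\preceq A^{\otimes t}\preceq B^{\otimes t}$.

By definition, $\Box(\psi')$ is the same expression for $i=1$, with $\Omega_1$ replaced by $\calM_1(\psi)^\top P\calM_1(\psi)\preceq\Omega_1$. Thus $\Box(\psi')\le\Box(\psi)$, and taking roots of order $2^{p-1}$ gives (b).
\end{proof}

\begin{lemma}\label{lem:step}
Let $\bT$ be fixed with entries bounded by $\zeta$, let the noise be centered, and let $|y_t|\lesssim\log d$. Let $K$ be a fixed PSD matrix of rank $s$ with $\op K=1$, and suppose that $\delta=d\sqrt s/m\in[1/d,1]$. Put $\rho^2=\tr\Phi_{ab}(K)$. Then, with probability $1-O(d^{-10})$,
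\[
\op{\hat\Phi_{ab}(K)-\Phi_{ab}(K)}=\tO\big(\delta+\rho\sqrt\delta\big).
\]
\end{lemma}
\begin{proof}
By symmetry take $(a,b)=(1,2)$. Write $K=BB^\top$ with $B\in\RR^{d\times s}$ and $\op B=1$. Trimming sets to zero the rows of $B$ whose squared norm exceeds $s/(\delta d)$, and there are at most $\delta d$ of them. Call the result $B_\circ$, with rows $b_i$. Put
\[
X=\calM_2(\bar\bT\times_1B^\top),\qquad X_\circ=\calM_2(\bar\bT\times_1B_\circ^\top).
\]
Then $\Phi_{12}(K)=XX^\top$ and $\fro X=\rho$. Every slice of $\bar\bT$ has squared Frobenius norm $O(1/d)$, so $\fro{X-X_\circ}\lesssim\sqrt\delta$. It follows that $\op{XX^\top-X_\circ X_\circ^\top}\lesssim\delta+\rho\sqrt\delta$.

Let $g_{ik}=b_i\otimes e_k$. These vectors satisfy $\sum_{i,k}g_{ik}g_{ik}^\top\preceq I$ and $\op{g_{ik}}^2\le s/(\delta d)$. Writing $\omega_t=(i_t,j_t,k_t)$, define the centered matrix
\[
Z=\frac{d^{3/2}}m\sum_ty_t\,e_{j_t}g_{i_tk_t}^\top-X_\circ
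\]
from the first batch, and $Z'$ from the second. Then
\[
\hat\Phi_{12}(K)-X_\circ X_\circ^\top=ZX_\circ^\top+X_\circ Z'^\top+ZZ'^\top .
\]
Let $F$ be a fixed matrix with $sd$ columns and at most $d^2$ rows. The two variance parameters of $ZF^\top$ in Lemma \ref{lem:bernstein} are
\[
\tO\Big(\frac1m\sum_{i,k}\op{Fg_{ik}}^2\Big)=\tO\Big(\frac{\fro F^2}m\Big),\qquad
\tO\Big(\frac dm\Big\|\sum_{i,k}Fg_{ik}g_{ik}^\top F^\top\Big\|\Big)=\tO\Big(\frac{d\op F^2}m\Big).
\]
We have $d/m=\delta/\sqrt s$ and $d^{3/2}/m=\delta\sqrt{d/s}$. So, with probability $1-O(d^{-12})$,
\begin{equation}\label{eq:bern}
\op{ZF^\top}=\tO\Big(\frac{\fro F}{\sqrt m}+\frac{\sqrt\delta}{s^{1/4}}\op F+\delta\sqrt{d/s}\,\max_{i,k}\op{Fg_{ik}}\Big),
\end{equation}
and the same holds for $Z'$. If $F$ has at most $d$ rows, the first term is at most the second. We use \eqref{eq:bern} in four ways.
\begin{enumerate}
\item Take $F=X_\circ$. The bound on slices gives $\op{X_\circ g_{ik}}\lesssim d^{-1/2}\sqrt{s/(\delta d)}$. The last term is therefore $O(\sqrt{\delta/d})=O(\delta)$. Both $ZX_\circ^\top$ and $X_\circ Z'^\top$ have norm $\tO(\delta+\rho\sqrt\delta)$.
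\item Take $F=I_{sd}$. This gives $\op{Z'}=\tO(\sqrt\delta\,s^{1/4})$.
\item Take $F=g_{ik}^\top$. A union bound gives $\max_{i,k}\op{Z'g_{ik}}=\tO(\sqrt{s/d})$.
\item Condition on $Z'$ and take $F=Z'$. The previous two estimates give $\op{ZZ'^\top}=\tO(\delta)$.
\end{enumerate}
Adding these bounds completes the proof.
\end{proof}

The following argument adapts a standard fact about irreducible positive maps \cite{EH}.

\begin{lemma}\label{lem:positive}
For a core $\bC'$, let $\Psi_{\bC'}$ be the map \eqref{eq:Psi} with $\bC'$ in place of $\bar\bT$. If $\bC$ is indecomposable, then there is $c>0$ with the following property. Whenever $\fro{\bC'-\bC}\le c$ and $K_1,K_2,K_3$ are PSD with total trace one, every component of $\Psi_{\bC'}^{\bar r}(K_1,K_2,K_3)$ is at least $cI$.
\end{lemma}
\begin{proof}
First let $\bC'=\bC$. An application of $\Psi_\bC$ adds a PSD matrix to each component, so no range shrinks. Suppose that no range grows at some step, and let $\Pi_a$ project onto the current ranges. Then $\bC\times_a\Pi_a\times_b(I-\Pi_b)=0$ for all $a\ne b$, and hence
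\[
\bC\times_a\Pi_a=\bC\times_a\Pi_a\times_b\Pi_b=\bC\times_b\Pi_b .
\]
The triple is nonzero, so indecomposability forces every $\Pi_a$ to be the identity. The total rank therefore increases at each step until it reaches $\bar r$. After $\bar r$ steps, all components are positive definite. The triples of total trace one form a compact set, so continuity gives the uniform bound for $\bC'$ near $\bC$.
\end{proof}

The next bound is a multilinear version of the argument of Schramm and Wein \cite{SW}.

\begin{lemma}\label{lem:cumulant}
Let $X,\theta_1,\dots,\theta_n$ be bounded random variables, and let $y_t=\theta_t+\epsilon_t$. Suppose that, given $(X,\theta)$, the $\epsilon_t$ are independent and centered, with variances bounded above and at least $\sigma_0^2$. Let $\kappa_I$ be the joint cumulant of $X$ and $(\theta_t)_{t\in I}$. Then every multilinear polynomial $f$ of degree at most $D$ satisfies
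\[
\EE\big(f(y)-X\big)^2\ge\EE X^2-\sum_{|I|\le D}\sigma_0^{-2|I|}\kappa_I^2 .
\]
\end{lemma}
\begin{proof}
Expand $f(y)=\sum_I\partial_If(\theta)\prod_{t\in I}\epsilon_t$, and put $f_I=\EE\,\partial_If(\theta)$. The terms are conditionally orthogonal, so Jensen's inequality gives $\EE f(y)^2\ge\sum_I\sigma_0^{2|I|}f_I^2$. For any set $H$ of indices, the moment--cumulant identity reads
\[
\EE\,X\prod_{t\in H}\theta_t=\sum_{I\subseteq H}\kappa_I\,\EE\prod_{t\in H\setminus I}\theta_t .
\]
Summing over the monomials of $f$ gives $\EE Xf(y)=\EE Xf(\theta)=\sum_I\kappa_If_I$. Finally, $f_I=0$ for $|I|>D$, and $\sigma_0^{2|I|}f_I^2-2\kappa_If_I\ge-\sigma_0^{-2|I|}\kappa_I^2$.
\end{proof}

\begin{lemma}[Matrix Bernstein inequality, {\cite[Theorem 1.6]{Tropp}}]\label{lem:bernstein}
Let $Z_t$ be finitely many independent centered $p_1\times p_2$ random matrices with $\op{Z_t}\le b$. Put $v=\max\{\op{\sum_t\EE Z_tZ_t^\top},\op{\sum_t\EE Z_t^\top Z_t}\}$. Then for all $u\ge0$,
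\[
\PP\Big(\Big\|\sum_tZ_t\Big\|\ge u\Big)\le(p_1+p_2)\exp\Big(-\frac{u^2/2}{v+bu/3}\Big).
\]
\end{lemma}

\end{document}
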